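\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\Sch}{\mathfrak{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{\Large\bf Blind Super-Resolution on the Unit Sphere\\ for Positive Definite Zonal Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An atomic measure on $\St$ is convolved with an unknown zonal kernel and observed up to spherical harmonic degree $N$. We assume only that the Legendre coefficients of the kernel of degrees between $N/2$ and $N$ are positive. We give a convex total variation program and conditions under which it returns the measure and these coefficients exactly, up to scale. The main result concerns amplitudes with random signs and a bounded ratio of peak to root mean square. It holds for every support whose points are at distance at least $C/N$ from each other and from each other's antipodes, with probability tending to one as the number of atoms grows. This allows order $N^2$ atoms, as for a known kernel, and the recovery is stable under small relative noise. For arbitrary real amplitudes, $o(N)$ independent uniformly distributed atoms are recovered with probability tending to one.
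\end{abstract}

\tableofcontents

\section{Introduction}

Point sources on the sphere are observed through an instrument: a telescope beam, a microphone array, or the fibre response in diffusion imaging. The instrument is commonly modelled as convolution with a zonal kernel, and this kernel often has to be estimated from the very data that one wishes to deconvolve, see e.g.\ \cite{SG}. We ask whether an atomic measure $\mu=\sum_{i=1}^Mc_i\delta_{x_i}$ can be recovered from one such observation, of degree at most $N$, when the kernel is unknown. This is the \emph{blind super-resolution problem}.

For a known kernel, recovery by total variation minimization goes back to de~Castro and Gamboa \cite{DCG} and to Cand\`es and Fernandez-Granda \cite{CFG}. Bendory, Dekel and Feuer \cite{BDF} carried it to the sphere under a separation of order $1/N$. Filbir, Schr\"oder and Veselovska \cite{FSV}, whose paper is our starting point, gave the explicit separation $19.2\pi/N$. These results allow order $N^2$ atoms, which is the order of the number of moments.

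For an unknown kernel, the lifting method of \cite{ARR,LS} was taken off the grid by Chi \cite{Chi} and by Yang, Tang and Wakin \cite{YTW}. In the last two papers the kernel lies in a known random subspace, and the required number of samples is at least the product of its dimension and the number of atoms. On the sphere the subspace is deterministic and has dimension of order $N$, so even a formal transfer of these bounds would stop at order $N$ atoms. Other approaches use several snapshots \cite{BPGD,ELT} or isolated spikes \cite{DW}. Closest in spirit is the work of Sun and Donoho \cite{SD}. They recover Bernoulli--Gaussian sequences of constant density by $\ell_1$ minimization, but on a grid, for an invertible filter, and from a rough initial guess of that filter.

In this work we assume only that the Legendre coefficients $g_\ell$ of the kernel are positive for $N/2<\ell<N$. No smoothness, decay, size bound or initial guess is used. We propose the convex program \eqref{BRP}, whose success does not depend on the values $g_\ell$. Let $\delta\le\pi/2$ be a lower bound for the distances $d(x_i,\pm x_j)$, $i\ne j$, and let
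\[
\kappa=\sqrt M\,\|c\|_\infty/\|c\|_2\ \ge 1
\]
be the ratio of the peak amplitude to the root mean square. The program recovers $\mu$ and these coefficients, up to scale, in the following cases.
\begin{itemize}
\item The support and the moduli $|c_i|$ are arbitrary subject to $\delta\ge C\kappa^2/N$, and the signs are independent and uniform. The failure probability is at most $CM^5\exp(-M^{1/4}/(C\kappa^2))$ (Theorem~\ref{thm:signs}).
\item The real amplitudes are arbitrary, for instance positive, and the points are independent and uniform. The failure probability is at most $C(M+\log N)/N$ (Theorem~\ref{thm:arb}(a)).
\item The measure is arbitrary subject to $\delta\ge CM^2/N$ (Theorem~\ref{thm:arb}(b)).
\end{itemize}
The first statement is the main result. For bounded $\kappa$ and typical signs, not knowing the kernel costs only a constant factor in the separation and in the number of atoms, with no logarithmic loss. In this setting we also prove stability under relative noise of size at most $M^{-1/4}/C$ in each degree (Theorem~\ref{thm:noise}).

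Several ingredients are borrowed. Hermite interpolation with a localized kernel comes from \cite{CFG,BDF,FSV}, the use of quadratic decay of the certificate from \cite{CFGn}, and the random sign model from \cite{TBSR}. Inverse gains are used as variables in \cite{BPGD}, and a logarithmic term in the inverse filter is familiar from likelihood methods for blind deconvolution \cite{BBZ}. Two steps are new. We construct Lagrange functions with prescribed circular means. We also bound the interaction between changing the kernel and moving the atoms, and here the spectral cluster inequality of Frank and Sabin \cite{FS} is what avoids logarithms.

Section 2 fixes the notation and introduces the program. Section 3 contains the kernel estimates. In Section 4 we construct the certificate and derive a deterministic recovery criterion. Section 5 verifies the criterion, treats noise, and discusses the assumptions. The appendices contain a summation argument and the probabilistic inequalities that we quote.

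\section{Unit Sphere and Blind Super-Resolution}

\subsection{Spherical harmonics}

Let $d$ be the geodesic distance on $\St$ and $\sigma$ the surface measure of total mass one. We put $\theta(x,y)=\min\{d(x,y),d(x,-y)\}$. All functions and measures are real. Let $H_\ell$ be the space of spherical harmonics of degree $\ell$ and $\Pi_N=H_0\oplus\dots\oplus H_N$. With the Legendre polynomial $P_\ell$ we write $P_{\ell,y}(x)=P_\ell(x\cdot y)$. By the addition theorem, $(2\ell+1)P_{\ell,y}$ is the reproducing kernel of $H_\ell\subset L^2(\sigma)$. We use the estimates
\begin{equation}\label{leg}
|P_\ell(\cos t)|\le\min\Big\{1,\sqrt{\tfrac{2}{\pi\ell\sin t}}\Big\},\qquad
|P_{\ell+1}(\cos t)-P_\ell(\cos t)|\le t,\qquad 0<t<\pi .
\end{equation}
The first is \cite[Theorem 7.3.3]{Sz}. The second follows from Laplace's formula $P_\ell(\cos t)=\frac1\pi\int_0^\pi(\cos t+\mathrm i\sin t\cos s)^\ell\dx s$.

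On a great circle, $f\in\Pi_N$ is a trigonometric polynomial of degree at most $N$. Its $k$-th derivative along the circle is therefore bounded by $N^k\|f\|_\infty$. We refer to this as \emph{Bernstein's inequality}.

For a finite signed measure $\nu$ we set
\[
\nu_\ell=\int P_{\ell,y}\dx\nu(y)\in H_\ell .
\]
This function carries the same information as the $2\ell+1$ moments of $\nu$ of degree $\ell$.

\subsection{Blind Super-Resolution on the Unit Sphere}

Let $\mu=\sum_{i=1}^Mc_i\delta_{x_i}$ with $c_i\ne0$. We write $\X=\{x_1,\dots,x_M\}$ and $u_i=\operatorname{sign}c_i$. The convolution of $\mu$ with the kernel $\sum_\ell g_\ell P_\ell(x\cdot y)$ has the component $g_\ell\mu_\ell$ in $H_\ell$. For $N\ge3$ we use only the data
\[
y_\ell=g_\ell\mu_\ell,\qquad \ell\in\Lambda=\{\ell\colon N/2<\ell<N\},
\]
where $M$, $x_i$, $c_i$ and $g_\ell>0$ are all unknown.

Fix a function $\varphi\in C^\infty(\R)$ that is positive on $(1/2,1)$ and zero elsewhere, and define the probability weights
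\[
w_\ell=\frac{(2\ell+1)\varphi(\ell/N)}{\sum_k(2k+1)\varphi(k/N)},\qquad \ell\in\Lambda .
\]
Sums involving $w_\ell$ run over $\Lambda$. We minimize over finite signed measures $\nu$ and vectors $h\in(0,\infty)^\Lambda$:
\begin{equation}\label{BRP}\tag{BRP}
\min_{\nu,h}\|\nu\|_{\TV}\quad\text{subject to}\quad \nu_\ell=h_\ell y_\ell\ \ (\ell\in\Lambda),\qquad \sum w_\ell\log h_\ell\ge0 .
\end{equation}
This problem is convex. Let $g_*=\prod g_\ell^{w_\ell}$. We say that $\mu$ is \emph{blindly recovered} if, for every $g\in(0,\infty)^\Lambda$, the unique solution of \eqref{BRP} is
\[
\nu=g_*\mu,\qquad h_\ell=g_*/g_\ell .
\]
The factor $g_*$ reflects the unavoidable scale ambiguity. In the variables $t_\ell=h_\ell g_\ell$ the constraints become $\nu_\ell=t_\ell\mu_\ell$ and $\prod t_\ell^{w_\ell}\ge g_*$, so the kernel enters through this factor only.

For $0<\delta\le\pi/2$ we call $\X$ \emph{$\delta$-separated} if
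\begin{equation}\label{sep}
\theta(x_i,x_j)\ge\delta\quad\text{for } i\ne j,\qquad\text{and we put}\quad\Delta=N\delta .
\end{equation}
In Sections 3 and 4 we assume \eqref{sep} with $\Delta\ge\Delta_0$, where $\Delta_0$ is a sufficiently large constant. Then $N$ is large as well, and the denominator of $w_\ell$ is of order $N^2$. All constants, including those implicit in $\lesssim$, depend only on $\varphi$.

For a known kernel it suffices to find a polynomial $q$ with $q(x_i)=u_i$ and $|q|<1$ elsewhere. In \eqref{BRP} each variable $h_\ell$ adds a linear optimality condition on $q$. We will construct $q$ so that each atom, paired with its own part of $q$, satisfies these conditions exactly. The remaining defect consists of interactions between distinct atoms, and we will show that it can be absorbed.

\section{Localized kernels}

We use the kernel $K(x,y)=\sum w_\ell P_\ell(x\cdot y)$. It is the reproducing kernel of the space $\HH=\bigoplus_{\ell\in\Lambda}H_\ell$ with the norm
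\[
\Big\|\sum_{\ell\in\Lambda} f^{(\ell)}\Big\|_\HH^2=\sum\frac{2\ell+1}{w_\ell}\|f^{(\ell)}\|_{L^2}^2,\qquad f^{(\ell)}\in H_\ell .
\]
The inner product of $\HH$ is denoted by $\lr{\cdot,\cdot}$. With $K\nu=\sum w_\ell\nu_\ell$ we have
\begin{equation}\label{repr}
\int f\dx\nu=\lr{f,K\nu},\qquad N^2\|f\|_{L^2}^2\lesssim\|f\|_\HH^2,\qquad f\in\HH .
\end{equation}

\begin{lem}\label{lem:loc}
For $x,y\in\St$, $j+k\le2$ and $f\in\Pi_N$,
\begin{align}
|\nabla_x^j\nabla_y^kK(x,y)|&\lesssim N^{j+k}(1+Nd(x,y))^{-6},\label{loc}\\
1-|K(x,y)|&\gtrsim\min\{1,N^2d(x,y)^2\},\label{peak}\\
f(x)^2+N^{-2}|\nabla f(x)|^2&\lesssim N^2\int(1+Nd(x,z))^{-3}f(z)^2\dx\sigma(z).\label{local}
\end{align}
\end{lem}

\begin{proof}
Let $\chi$ be smooth on $[0,\infty)$, supported in $[0,2]$ and constant near $0$. By \cite[Lemma 3.3]{BD}, the polynomial $L=\sum_\ell\chi(\ell/N)(2\ell+1)P_\ell$ satisfies
\[
|L^{(n)}(\cos t)|\le C_{\chi,n,s}N^{2+2n}(1+Nt)^{-s}
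\]
for all $n$ and $s$. The first derivatives of $x\cdot y$ on $\St\times\St$ are bounded by $d(x,y)$, and the second derivatives are bounded. The chain rule gives \eqref{loc} for $N^{-2}L(x\cdot y)$, and the choice $\chi=\varphi$ gives it for $K$. If $\chi=1$ on $[0,1]$, then $f(x)=\int L(x\cdot z)f(z)\dx\sigma(z)$, and \eqref{local} follows from the Cauchy--Schwarz inequality.

For $\ell t\le1$, Taylor's formula, $P_\ell'(1)=\ell(\ell+1)/2$ and Bernstein's inequality give
\[
\tfrac12\le P_\ell(\cos t)\le1-\tfrac14(\ell t)^2+\tfrac1{24}(\ell t)^4 .
\]
For $1/\ell\le t\le1$ we have $|P_\ell(\cos t)|\le0.9$ by \eqref{leg}. Averaging over $\ell\in\Lambda$ proves \eqref{peak} for $d(x,y)\le1$. For larger distances it follows from \eqref{loc}, since $N$ is large.
\end{proof}

Let $Z_j$ be the operator that averages a function over the rotations about the axis through $x_j$. On $\HH$ it is the orthogonal projection onto the functions that are zonal about $x_j$. Put
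\[
\omega_i(x)=(1+Nd(x,x_i))^{-3},\qquad W=\sum_i\omega_i,\qquad D_i(x)=(\Delta+Nd(x,x_i))^{-3}.
\]

\begin{lem}\label{lem:sum}
For all $x\in\St$ and all $j$,
\begin{gather}
\sum_{i\colon d(x,x_i)\ge\delta/4}\omega_i(x)\lesssim\Delta^{-3},\qquad W(x)\lesssim1,\qquad \sum_iD_i(x)\lesssim\Delta^{-3},\label{sum1}\\
\sum_{i\colon\theta(x,x_i)\ge\delta/4}\frac1{N\theta(x,x_i)}\lesssim\frac{\sqrt M}{\Delta},\label{sum2}\\
Z_j(W-\omega_j)(x)\lesssim\Delta^{-1}.\label{circle}
\end{gather}
\end{lem}

The proof is given in Appendix~\ref{app:sum}.

At each $x_i$ choose an orthonormal tangent basis $\xi_{i,1},\xi_{i,2}$. Let $\gamma^2=\frac12\sum w_\ell\ell(\ell+1)$, so that $N^2/8\le\gamma^2\le N^2/2$. We define $J\colon\HH\to\R^{3M}$ by
\[
J_{i,0}f=f(x_i),\qquad J_{i,k}f=\gamma^{-1}\,\xi_{i,k}\cdot\nabla f(x_i),\quad k=1,2 .
\]
For an index $p=(i,k)$ we write $x_p=x_i$ and $K_p(x)=J_pK(x,\cdot)$. Thus $J_pf=\lr{f,K_p}$. Let $\Gamma=(J_pK_{p'})_{p,p'}$ be the Gram matrix of the $K_p$, and let $Q$ be the orthogonal projection of $\HH$ onto their span. Euclidean norms are denoted by $|\cdot|$ and operator norms by $\|\cdot\|$.

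\begin{lem}\label{lem:gram}
We have $\|\Gamma\|\le2$. For $f\in\HH$ we have $J(f-Qf)=0$ and
\[
|Jf|^2\le2\|f\|_\HH^2,\qquad\|Qf\|_\HH^2\le2|Jf|^2,\qquad\|Qf\|_\infty\lesssim\|f\|_\infty .
\]
\end{lem}

\begin{proof}
By the choice of $\gamma$, the diagonal $3\times3$ blocks of $\Gamma$ are identity matrices. By \eqref{loc} and \eqref{sum1}, the absolute row sums of the symmetric matrix $\Gamma-\Id$ are $O(\Delta^{-3})$. Hence $\Gamma$ and $\Gamma^{-1}$ have norm at most $2$ on both $\ell_2$ and $\ell_\infty$. Now use $JJ^*=\Gamma$ and $Qf=\sum_p(\Gamma^{-1}Jf)_pK_p$. For the last bound, note that $|J_pf|\lesssim\|f\|_\infty$ by Bernstein's inequality and that $\sum_p|K_p|\lesssim W\lesssim1$.
\end{proof}

We next consider perturbations of the kernel. Equip $\R^\Lambda$ with the inner product $\lr{a,b}_w=\sum w_\ell a_\ell b_\ell$, and let $V=\{a\colon\sum w_\ell a_\ell=0\}$. For $y\in\St$ put
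\[
k_{y,a}=\sum w_\ell a_\ell P_{\ell,y},\qquad\text{so that}\qquad\|k_{y,a}\|_\HH=\|a\|_w .
\]
These functions need not be localized, because $a$ need not be smooth. Define
\[
A_j\colon V\to\R^{3M},\qquad A_ja=Jk_{x_j,a}.
\]
For $a\in V$ the value and the gradient of $k_{x_j,a}$ vanish at $x_j$. Thus $A_j$ records only the effect of the $j$-th atom at the other points of $\X$.

We write $\|\cdot\|_{\Sch_p}$ for the Schatten norms. We need the following case (dimension two, $p=6$) of \cite[Theorem 2]{FS}. For $\ell\ge1$, every $L^2$-orthonormal system $(f_k)$ in $H_\ell$ and all real $\tau_k$,
\begin{equation}\label{FSineq}
\Big\|\sum_k\tau_kf_k^2\Big\|_{L^3}\lesssim\ell^{1/3}\Big(\sum_k|\tau_k|^{3/2}\Big)^{2/3}.
\end{equation}

\begin{thm}\label{thm:A}
The operators $A_j$ satisfy
\[
\|A_j\|^2\lesssim\Delta^{-1},\qquad\Big\|\sum_jA_jA_j^*\Big\|\lesssim M^{2/3},\qquad\sum_{j,k}\|A_j^*A_k\|_{\Sch_2}^2\lesssim M^2 .
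\]
\end{thm}

\begin{proof}
Let $a\in V$ and $f=k_{x_j,a}$. Since $f$ is zonal about $x_j$, the estimates \eqref{local}, \eqref{circle} and \eqref{repr} give
\[
|A_ja|^2\lesssim N^2\int(W-\omega_j)f^2\dx\sigma=N^2\int Z_j(W-\omega_j)\,f^2\dx\sigma\lesssim\Delta^{-1}\|a\|_w^2 .
\]

For the other two bounds we split the Gram matrix by degree:
\[
\Gamma=\sum w_\ell\Gamma_\ell,\qquad\Gamma_\ell=\big(J_p^xJ_{p'}^yP_\ell(x\cdot y)\big)_{p,p'} ,
\]
where the superscripts indicate the variable acted on. By the addition theorem, $\Gamma_\ell$ is positive semidefinite. Its non-zero eigenvalues $\lambda_k$ are those of the quadratic form $|Jf|^2/(2\ell+1)$ on $H_\ell\subset L^2$. Let $f_k$ be corresponding orthonormal eigenfunctions. By \eqref{local}, H\"older's inequality and \eqref{FSineq},
\[
\sum_k\lambda_k^3\lesssim N\int W\sum_k\lambda_k^2f_k^2\dx\sigma\lesssim N^{4/3}\|W\|_{L^{3/2}}\Big(\sum_k\lambda_k^3\Big)^{2/3}.
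\]
Since $W\lesssim1$ and $\int W\dx\sigma\lesssim M/N^2$, we have $\|W\|_{L^{3/2}}\lesssim M^{2/3}N^{-4/3}$. Therefore
\begin{equation}\label{cube}
\tr\Gamma_\ell^3\lesssim M^2,\qquad\|\Gamma_\ell\|\lesssim M^{2/3}.
\end{equation}

The vector $JP_{\ell,x_j}$ is the column $(j,0)$ of $\Gamma_\ell$. Enlarging the domain of $A_j$ from $V$ to $\R^\Lambda$, and then adding the remaining columns, we obtain
\[
\sum_jA_jA_j^*\preceq Y:=\sum w_\ell\Gamma_\ell^2\preceq\big(\max_\ell\|\Gamma_\ell\|\big)\,\Gamma .
\]
This proves the second bound. Finally, by the Cauchy--Schwarz inequality,
\[
\tr Y^2=\sum w_\ell\tr\big(\Gamma_\ell^{3/2}\,\Gamma_\ell^{1/2}Y\big)\le\Big(\sum w_\ell\tr\Gamma_\ell^3\Big)^{1/2}\big(\tr Y\Gamma Y\big)^{1/2}\lesssim M(\tr Y^2)^{1/2}.
\]
Hence $\sum_{j,k}\|A_j^*A_k\|_{\Sch_2}^2=\tr\big[(\sum_jA_jA_j^*)^2\big]\le\tr Y^2\lesssim M^2$.
\end{proof}

\section{Dual Certificate for an Unknown Kernel}

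\subsection{Solution of the Interpolation Problem}

We look for Lagrange functions $\psi_j\in\HH$ with
\begin{equation}\label{interp}
\psi_j(x_i)=\delta_{ij},\qquad\nabla\psi_j(x_i)=0\quad(1\le i\le M),\qquad Z_j\psi_j=K(\cdot,x_j).
\end{equation}
The first two conditions form the usual Hermite problem. The third prescribes the mean of $\psi_j$ over every circle centred at $x_j$. Put
\[
b_j=\sum_{i\ne j}\omega_i(x_j)\lesssim\Delta^{-3}.
\]

\begin{thm}\label{thm:psi}
Problem \eqref{interp} has a solution, independent of the amplitudes, such that
\begin{equation}\label{psib}
|\psi_j-K(\cdot,x_j)|\lesssim D_j,\qquad|\lr{\psi_j,f}-f(x_j)|\lesssim b_j\|f\|_\infty\quad(f\in\HH).
\end{equation}
Moreover, $\lr{\psi_j,P_{\ell,x_j}}=1$ for every $\ell\in\Lambda$.
\end{thm}

\begin{proof}
Fix $j$, and let $p$ run over all indices except $(j,0)$. We use the ansatz
\[
\psi_j=K(\cdot,x_j)+(\Id-Z_j)F_\alpha,\qquad F_\alpha=\sum_p\alpha_pK_p .
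\]
The conditions $Z_j\psi_j=K(\cdot,x_j)$ and $\psi_j(x_j)=1$ hold for every $\alpha$. The others form the square system
\begin{equation}\label{system}
J_pF_\alpha-J_pZ_jF_\alpha=-J_pK(\cdot,x_j).
\end{equation}
We solve it in the norm $\|\alpha\|_*=\max_p|\alpha_p|/D_j(x_p)$.

The triangle inequality gives $D_j(x_i)\omega_i(x)\le D_j(x)$. Together with \eqref{loc} and \eqref{sum1}, this yields
\[
|F_\alpha|+N^{-1}|\nabla F_\alpha|\lesssim\|\alpha\|_*D_jW,\qquad|J_pF_\alpha-\alpha_p|\lesssim\Delta^{-3}\|\alpha\|_*D_j(x_p).
\]
If $x_p=x_j$, then $J_p$ is a derivative and $J_pZ_jF_\alpha=0$. If $x_p\ne x_j$, we use $|\nabla Z_jF_\alpha|\le Z_j|\nabla F_\alpha|$ and the fact that $D_j$ and $\omega_j$ are zonal about $x_j$. With \eqref{circle} this gives
\[
|J_pZ_jF_\alpha|\lesssim\|\alpha\|_*D_j(x_p)\,Z_jW(x_p)\lesssim\Delta^{-1}\|\alpha\|_*D_j(x_p).
\]
Thus the matrix of \eqref{system} differs from the identity by $O(\Delta^{-1})$ in the operator norm induced by $\|\cdot\|_*$, and its inverse has norm at most $2$.

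The right-hand side of \eqref{system} vanishes for $x_p=x_j$. For $x_p\ne x_j$ its modulus is $\lesssim\omega_j(x_p)^2\lesssim b_jD_j(x_p)$. Hence $\|\alpha\|_*\lesssim b_j$. It follows that $|F_\alpha|+|Z_jF_\alpha|\lesssim D_j$ and, by \eqref{sum1}, that $\sum_p|\alpha_p|\lesssim b_j$. The remaining claims follow from Bernstein's inequality and the identity
\[
\lr{\psi_j,f}=f(x_j)+\sum_p\alpha_pJ_p(f-Z_jf).\qedhere
\]
\end{proof}

\subsection{Bounds for the Interpolant}

Let $m(x)=\min\{1,N^2d(x,\X)^2\}$. By Bernstein's inequality along a geodesic to the nearest point of $\X$,
\begin{equation}\label{vanish}
f\in\HH,\quad Jf=0\qquad\Longrightarrow\qquad|f|\le\|f\|_\infty\,m .
\end{equation}

\begin{lem}\label{lem:q}
There is a constant $\epsilon_1>0$ such that, for all $v\in\{-1,1\}^M$ and $z\in\R^M$,
\[
\Big|\sum_jv_j\psi_j\Big|\le1-\epsilon_1m,\qquad\Big\|\sum_jz_j\psi_j\Big\|_\HH\lesssim|z| .
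\]
\end{lem}

\begin{proof}
Let $f=\sum_jv_j\psi_j$. By \eqref{psib} and \eqref{sum1}, the polynomial $f-\sum_jv_jK(\cdot,x_j)$ is uniformly $O(\Delta^{-3})$. At distance at least $\delta/2$ from $\X$ we therefore have $|f|\lesssim\Delta^{-3}$.

In the cap of radius $\delta/2$ around $x_i$, the function $f-v_iK(\cdot,x_i)$ is $O(\Delta^{-3})$. Its second derivatives along geodesics are $O(N^2\Delta^{-3})$, by \eqref{loc}, \eqref{sum1} and Bernstein's inequality. Its value and gradient vanish at $x_i$, so it is $O(\Delta^{-3}m)$ in the cap. The first claim now follows from \eqref{peak}.

For fixed $k$, choose $v_j$ to be the sign of $\lr{\psi_k,\psi_j}$. By \eqref{psib},
\[
\sum_j|\lr{\psi_k,\psi_j}|=\lr{\psi_k,f}\lesssim\|f\|_\infty\le1 .
\]
The Gram matrix of the $\psi_j$ is symmetric with bounded absolute row sums. This proves the second claim.
\end{proof}

\subsection{A Recovery Criterion}

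Let $S=\|c\|_2^2$. For $a\in\R^\Lambda$ define
\[
f_a=\sum w_\ell a_\ell\mu_\ell=\sum_jc_jk_{x_j,a},\qquad s_\ell=(2\ell+1)\|\mu_\ell\|_{L^2}^2=\sum_{i,j}c_ic_jP_\ell(x_i\cdot x_j).
\]
Then $\|f_a\|_\HH^2=\sum w_\ell a_\ell^2s_\ell$. We put
\[
\beta=\Big\|\sum_jc_jA_j\Big\|,\qquad\Psi(x)=\Big(\sum w_\ell\mu_\ell(x)^2\Big)^{1/2},\qquad\Psi=\max_x\Psi(x).
\]
Thus $|Jf_a|\le\beta\|a\|_w$ for $a\in V$, and $\Psi(x)=\max_{\|a\|_w\le1}f_a(x)$. Since $f_a(x)=\sum_jc_jk_{x,a}(x_j)$, Lemma~\ref{lem:gram} gives, for every amplitude vector,
\begin{equation}\label{Psi}
\Psi\le\sqrt{2S}.
\end{equation}

Our certificate is $q=\sum_ju_j\psi_j$. By Theorem~\ref{thm:psi}, its defect in degree $\ell$ is
\begin{equation}\label{defect}
e_\ell:=\lr{q,\mu_\ell}-\|c\|_1=\sum_{i\ne j}c_iu_j\lr{\psi_j,P_{\ell,x_i}}.
\end{equation}
We have $\sum w_\ell e_\ell=\int q\dx\mu-\|c\|_1=0$. Hence $e\in V$, and
\begin{equation}\label{eta}
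\eta:=\|e\|_w=\max\{\lr{q,f_a}\colon a\in V,\ \|a\|_w\le1\}.
\end{equation}
We will use the following three conditions, with a constant $\epsilon_0$ fixed below:
\[
\text{(A)}\ \ \tfrac12S\le s_\ell\le\tfrac32S\ \ (\ell\in\Lambda),\qquad\text{(B)}\ \ \beta\le\tfrac14\sqrt S,\qquad\text{(C)}\ \ \eta\Psi\le\epsilon_0S .
\]

The next lemma says that a non-constant change of the multipliers forces mass away from $\X$.

\begin{lem}\label{lem:key}
Assume \textup{(A)} and \textup{(B)}. Let $\nu$ be a finite signed measure and $t\in\R^\Lambda$. Put
\[
\bar t=\sum w_\ell t_\ell,\qquad a=(t_\ell-\bar t\,)_\ell\in V,\qquad r=K\nu-f_t,\qquad I=\int m\dx|\nu| .
\]
Then, with a constant $C_*$,
\begin{align}
\|a\|_w&\le C_*\big(\Psi I/S+\|r\|_\HH/\sqrt S\big),\label{key1}\\
\|\nu\|_{\TV}&\ge\bar t\,\|c\|_1+\epsilon_1I-\eta\|a\|_w-C_*\sqrt M\,\|r\|_\HH .\label{key2}
\end{align}
\end{lem}

\begin{proof}
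Let $f=f_a-Qf_a$. We have $f_t=\bar tK\mu+f_a$, and $K\mu$ lies in the range of $Q$. By Lemma~\ref{lem:gram}, (A) and (B),
\[
\lr{f,f_t}=\|f_a\|_\HH^2-\|Qf_a\|_\HH^2\ge\big(\tfrac12S-2\beta^2\big)\|a\|_w^2\ge\tfrac38S\|a\|_w^2 .
\]
On the other hand, $Jf=0$ and $\|f\|_\infty\lesssim\|f_a\|_\infty\le\Psi\|a\|_w$. By \eqref{repr} and \eqref{vanish},
\[
\lr{f,f_t}=\int f\dx\nu-\lr{f,r}\lesssim\big(\Psi I+\sqrt S\,\|r\|_\HH\big)\|a\|_w .
\]
This proves \eqref{key1}. By Lemma~\ref{lem:q} we have $\|\nu\|_{\TV}\ge\int q\dx\nu+\epsilon_1I$ and $\|q\|_\HH\lesssim\sqrt M$. By \eqref{defect},
\[
\int q\dx\nu=\lr{q,f_t+r}=\bar t\,\|c\|_1+\lr{e,a}_w+\lr{q,r},
\]
and \eqref{key2} follows.
\end{proof}

We now fix $\epsilon_0=\epsilon_1/(4C_*)$.

\begin{thm}\label{thm:crit}
Suppose that $\X$ is $\delta$-separated with $N\delta\ge\Delta_0$ and that \textup{(A)}, \textup{(B)} and \textup{(C)} hold. Then $\mu$ is blindly recovered.
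\end{thm}

\begin{proof}
The pair $(g_*\mu,(g_*/g_\ell)_\ell)$ is feasible and has the value $g_*\|c\|_1$. Let $(\nu,h)$ be any feasible pair and put $t_\ell=h_\ell g_\ell$. Then $r=0$, and $\bar t\ge g_*$ by the inequality between the arithmetic and geometric means. Lemma~\ref{lem:key} and (C) give
\[
\|\nu\|_{\TV}\ge\bar t\,\|c\|_1+\tfrac34\epsilon_1I\ge g_*\|c\|_1 .
\]
Equality forces $\bar t=g_*$ and $I=0$. Then $\nu$ is supported on $\X$, and $a=0$ by \eqref{key1}. Hence $h_\ell=g_*/g_\ell$ and $K\nu=g_*K\mu$. Testing against $\psi_j$ gives $\nu(\{x_j\})=g_*c_j$.
\end{proof}

\section{Exact and Stable Recovery}

\subsection{Random Signs}

\begin{thm}\label{thm:signs}
There is a constant $C$ with the following property. Fix the points $x_i$ and the moduli $|c_i|$, and let $\kappa=\sqrt M\|c\|_\infty/\|c\|_2$. Suppose that $\X$ is $\delta$-separated in the sense of \eqref{sep} with
\[
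\delta\ge C\kappa^2/N .
\]
If the signs $u_i$ are independent and uniform on $\{-1,1\}$, then $\mu$ is blindly recovered with probability at least
\[
1-CM^5\exp\Big(-\frac{M^{1/4}}{C\kappa^2}\Big).
\]
\end{thm}

\begin{proof}
We verify (A), (B) and (C), using the inequalities (P1)--(P4) of Appendix~\ref{app:prob}. Normalize $\|c\|_\infty=1$, so that $S=M/\kappa^2$. Put
\[
\zeta=M^{1/4}/\kappa^2,\qquad\Psi_0^2=\vartheta S/\sqrt M=\vartheta\sqrt M/\kappa^2 ,
\]
where $\vartheta\in(0,1]$ is a small constant fixed in Step 4. By the choice of $C$, we may assume that $\Delta/\kappa^2$ and $\zeta$ exceed any constant depending on $\vartheta$, since the assertion is empty for smaller $\zeta$. We call an event \emph{rare} if its probability is at most $C'M^5\exp(-\zeta/C')$ for a constant $C'$, which may depend on $\vartheta$.

\medskip\noindent\emph{Step 1: condition \textup{(A)}.}
The difference $s_\ell-S$ is a quadratic form in $u$ with zero diagonal. By \eqref{leg} and \eqref{sum2}, the squared Hilbert--Schmidt norm of its matrix is
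\[
\sum_{i\ne j}c_i^2c_j^2P_\ell(x_i\cdot x_j)^2\lesssim S\sqrt M .
\]
By (P1), for each $\ell$ we have $|s_\ell-S|\le S/4$ outside an event of probability at most $C'\exp(-M^{1/4}/(C'\kappa))$.

It suffices to control $O(M^3)$ degrees. Let $T$ be a large constant multiple of $M^2$, and recall that $\sum_{i,j}|c_ic_j|\le MS$. By \eqref{leg}, the pairs with $N\theta(x_i,x_j)\ge T$ contribute at most $S/16$ in modulus to any $s_\ell$. If $\ell,\ell'$ have the same parity, the other pairs contribute at most $MST|\ell-\ell'|/N$ to $|s_\ell-s_{\ell'}|$, again by \eqref{leg}. Thus $|s_\ell-s_{\ell'}|\le S/4$ if in addition $|\ell-\ell'|\le N/(8MT)$. Cover $\Lambda$ by $O(M^3)$ intervals of this length, and pick in each one a degree of each parity that occurs. A union bound shows that failure of (A) is rare.

\medskip\noindent\emph{Step 2: condition \textup{(B)}.}
Let $B=\sum_jc_jA_j$. Then
\[
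B^*B=\sum_jc_j^2A_j^*A_j+U,\qquad U=\sum_{j\ne k}u_ju_k|c_jc_k|A_j^*A_k .
\]
The first sum has norm $\lesssim S/\Delta$ by Theorem~\ref{thm:A}. For $U$ we decouple by (P3) and apply (P4) twice. Using $\|\cdot\|_{\Sch_4}^2\le\|\cdot\|\,\|\cdot\|_{\Sch_2}$, the Cauchy--Schwarz inequality, $\sum_jc_j^4\le S$ and Theorem~\ref{thm:A}, we get
\[
\E\|U\|^2\lesssim\sum_{j\ne k}c_j^2c_k^2\|A_j^*A_k\|_{\Sch_4}^2\lesssim\frac S\Delta\Big(\sum_{j,k}\|A_j^*A_k\|_{\Sch_2}^2\Big)^{1/2}\lesssim\frac{SM}\Delta=\frac{S^2\kappa^2}{\Delta}.
\]
Hence $\E\beta^2\lesssim S\kappa/\sqrt\Delta$, and so $\E\beta\le\sqrt S/16$. For $|z|\le1$,
\[
\Big\|\sum_jz_j|c_j|A_j\Big\|^2\le\Big\|\sum_jA_jA_j^*\Big\|\lesssim M^{2/3}.
\]
By (P2), condition (B) fails with probability at most $2\exp(-M^{1/3}/(C'\kappa^2))$. This is a rare event.

\medskip\noindent\emph{Step 3: the event $\Psi>\Psi_0$ is rare.}
For fixed $x$, $\Psi(x)$ is the $w$-norm of $\sum_ju_j|c_j|(P_\ell(x\cdot x_j))_\ell$. At most one $j$ has $\theta(x,x_j)<\delta/4$. Therefore \eqref{leg} and \eqref{sum2} give
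\[
\E\Psi(x)^2\lesssim1+\sqrt M/\Delta,\qquad\text{and hence}\qquad\E\Psi(x)\le\Psi_0/8 .
\]
By \eqref{Psi}, applied to the amplitudes $z_j|c_j|$, the constant $L$ in (P2) is at most $\sqrt2$. Thus $\Prob(\Psi(x)>\Psi_0/2)\le2\exp(-\Psi_0^2/256)$.

Let $x^*$ be a point where $\Psi(x)$ is maximal. If $N\theta(x^*,x_j)\ge M^2$ for all $j$, then $\Psi\lesssim1$ by \eqref{leg}, and so $\Psi\le\Psi_0$. Otherwise, since $\Psi(-x)=\Psi(x)$, we may assume that $x^*$ lies within distance $M^2/N$ of $\X$. This region has a deterministic $1/(2N)$-net with $O(M^5)$ points. Bernstein's inequality, applied to each $f_a$, gives $|\Psi(x)-\Psi(x^*)|\le N\Psi\,d(x,x^*)$. Hence $\Psi(x)\ge\Psi/2$ at some point of the net. A union bound finishes this step.

\medskip\noindent\emph{Step 4: condition \textup{(C)}.}
The functions $\psi_j$ do not depend on the signs. By \eqref{defect}, $e$ is therefore a vector-valued quadratic form in $u$ with zero diagonal. Its decoupled version, with an independent copy $u'$ of $u$, is
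\[
e'=\sum_ju_j'v_j,\qquad v_j=\big(\lr{\psi_j,\mu_\ell}-c_j\big)_{\ell\in\Lambda}.
\]
Here $v_j\in V$, because $\int\psi_j\dx\mu=c_j$, and $\lr{v_j,a}_w=\lr{\psi_j,f_a}$ for $a\in V$. Fix $u$ such that (A) holds and $\Psi\le\Psi_0$. By \eqref{psib} and Lemma~\ref{lem:q},
\[
\|v_j\|_w\lesssim\Psi_0,\qquad\Big\|\sum_jz_jv_j\Big\|_w\lesssim\sqrt S\,\Big\|\sum_jz_j\psi_j\Big\|_\HH\lesssim\sqrt S\,|z| .
\]
Apply (P2) to $u'$. It gives $\|e'\|_w\lesssim\sqrt M\,\Psi_0$ outside an event of conditional probability at most
\[
2\exp(-M\Psi_0^2/S)=2\exp(-\vartheta\sqrt M).
\]
By Steps 1 and 3 and by (P3), we have $\eta\lesssim\sqrt M\,\Psi_0$ outside a rare event, with an implicit constant independent of $\vartheta$. Outside a rare event, therefore,
\[
\eta\Psi\lesssim\sqrt M\,\Psi_0^2=\vartheta S .
\]
We fix $\vartheta$ so small that this implies (C). Theorem~\ref{thm:crit} completes the proof.
\end{proof}

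There are $\delta$-separated sets with $M\gtrsim\delta^{-2}$ points. For bounded $\kappa$ the theorem thus covers order $N^2$ atoms. This order cannot be improved: the atoms of a unique total variation minimizer have linearly independent moment vectors, so $M\le(N+1)^2$.

\subsection{Arbitrary Amplitudes}

\begin{thm}\label{thm:arb}
There is a constant $C$ such that the following holds for all non-zero real numbers $c_1,\dots,c_M$.
\begin{itemize}
\item[\textup{(a)}] If $x_1,\dots,x_M$ are independent and uniformly distributed, then $\mu$ is blindly recovered with probability at least $1-C(M+\log N)/N$.
\item[\textup{(b)}] If $\X$ is $\delta$-separated with $\delta\ge CM^2/N$, then $\mu$ is blindly recovered.
\end{itemize}
\end{thm}

\begin{proof}
Put $R=\sum_jb_j$ and $\eta_0=\max\{\sum_ju_jf_a(x_j)\colon a\in V,\ \|a\|_w\le1\}$. When $\Delta\ge\Delta_0$, we have $\eta\le\eta_0+O(R\Psi)$ by \eqref{psib} and \eqref{eta}. In view of \eqref{Psi}, condition (C) holds as soon as $\eta_0/\sqrt S$ and $R$ are smaller than a suitable constant.

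(b) By \eqref{leg} and Theorem~\ref{thm:A},
\[
|s_\ell-S|\lesssim\frac{MS}{\sqrt\Delta},\qquad\beta\lesssim\sqrt{\frac{MS}\Delta},\qquad\eta_0\le\sqrt M\,\beta,\qquad R\lesssim\frac M{\Delta^3}.
\]
For $\Delta\ge CM^2$ these bounds imply (A), (B) and (C).

(a) We may assume that $N$ is large and $M\le N$. The set $\X$ fails to be $(\Delta_0/N)$-separated with probability $O(M^2/N^2)$, and $\E R\lesssim M^2/N^2$.

For $a\in V$ no atom contributes to $Jf_a$ at its own position. The Cauchy--Schwarz inequality therefore gives
\[
\beta^2\le\sum w_\ell\sum_{i,k}\Big(\sum_{j\ne i}c_jJ_{i,k}P_{\ell,x_j}\Big)^2,\qquad\eta_0^2\le\sum w_\ell\Big(\sum_{i\ne j}c_iu_jP_\ell(x_i\cdot x_j)\Big)^2 .
\]
Given $x_i$, the vectors $(J_{i,k}P_{\ell,x_j})_{k=0}^2$, $j\ne i$, are independent and centred. Their mean square length is $(1+\ell(\ell+1)/\gamma^2)/(2\ell+1)\lesssim1/N$. The variables $P_\ell(x_i\cdot x_j)$, $i<j$, are centred and orthogonal, with variance $1/(2\ell+1)$. Hence $\E\beta^2+\E\eta_0^2\lesssim MS/N$. By Markov's inequality, separation, (B) and (C) hold outside an event of probability $O(M/N)$.

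For (A), write $s_\ell-S=2\sum_j\sum_{i<j}c_ic_jP_\ell(x_i\cdot x_j)$. Apply (P5) to the outer sum, and then to each inner sum with $x_j$ revealed first. With \eqref{leg} we get
\[
\E(s_\ell-S)^4\lesssim S^4\int P_{\ell,y}^4\dx\sigma\lesssim S^4N^{-2}\log N .
\]
A union bound over $\Lambda$ shows that (A) fails with probability $O(N^{-1}\log N)$. In both cases we conclude by Theorem~\ref{thm:crit}.
\end{proof}

\subsection{Noisy Data}

Suppose that each degree is observed with a relative error at most $\tau$:
\begin{equation}\label{noise}
y_\ell=g_\ell(\mu_\ell+z_\ell),\qquad z_\ell\in H_\ell,\qquad\|z_\ell\|_{L^2}\le\tau\|\mu_\ell\|_{L^2}.
\end{equation}
Let (BRP$_\tau$) be the convex program obtained from \eqref{BRP} by replacing the equality constraints with
\[
\|\nu_\ell-h_\ell y_\ell\|_{L^2}\le2\tau h_\ell\|y_\ell\|_{L^2}.
\]
We fix the scale by $g_*=1$, and denote by $B_j$ the cap of radius $1/N$ around $x_j$.

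\begin{thm}\label{thm:noise}
Under the assumptions of Theorem~\ref{thm:signs}, and with the probability stated there, the following holds with a constant $C'$. For all positive $g$ with $g_*=1$, all $\tau\le M^{-1/4}/C'$ and all data \eqref{noise}, every minimizer $(\nu,h)$ of \textup{(BRP$_\tau$)} satisfies
\begin{gather*}
|\nu|\Big(\St\setminus\bigcup_jB_j\Big)\le C'\kappa\tau\|\mu\|_{\TV},\qquad\sum_j|\nu(B_j)-c_j|\le C'\kappa M^{1/4}\tau\|\mu\|_{\TV},\\
\Big(\sum w_\ell(h_\ell g_\ell-1)^2\Big)^{1/2}\le C'M^{1/4}\tau .
\end{gather*}
\end{thm}

\begin{proof}
Normalize $\|c\|_\infty=1$, so that $\sqrt{MS}=\kappa S\le\kappa\|c\|_1$. We work on the event from the proof of Theorem~\ref{thm:signs}. There (A), (B) and (C) hold, and both $\kappa$ and $\kappa\Psi$ are at most $M^{1/4}$. Moreover $\eta\lesssim\kappa S$, by \eqref{eta} and Lemma~\ref{lem:q}.

The pair $(\mu,(1/g_\ell)_\ell)$ is feasible, so $\|\nu\|_{\TV}\le\|c\|_1$. We use the notation of Lemma~\ref{lem:key} with $t_\ell=h_\ell g_\ell$. Then $\bar t\ge1$ and $\|\nu_\ell-t_\ell\mu_\ell\|_{L^2}\le4\tau t_\ell\|\mu_\ell\|_{L^2}$. By (A), and then by \eqref{key1},
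\[
\|r\|_\HH\le5\tau\sqrt S\,(\bar t+\|a\|_w),\qquad\|a\|_w\le2C_*\Psi I/S+10C_*\tau\bar t .
\]
Inserting these bounds into \eqref{key2} and using (C), we find
\[
(\bar t-1)\|c\|_1+\tfrac12\epsilon_1I\lesssim\tau\kappa S\,\bar t+\tau\kappa\Psi I .
\]
Since $\tau\kappa$ and $\tau\kappa\Psi$ are small, it follows that
\[
\bar t-1\lesssim\kappa\tau,\qquad I\lesssim\kappa\tau S,\qquad\|a\|_w\lesssim M^{1/4}\tau .
\]
This proves the first and the third estimate. It also gives $\|K(\nu-\mu)\|_\HH\lesssim\sqrt S\,M^{1/4}\tau$.

Finally, let $v_j\in\{-1,1\}$ be the sign of $\nu(B_j)-c_j$ and put $f=\sum_jv_j\psi_j$. By Lemma~\ref{lem:q} and Bernstein's inequality, $|f-\sum_jv_j\mathbf 1_{B_j}|\le m$. Hence
\[
\sum_j|\nu(B_j)-c_j|\le I+\lr{f,K(\nu-\mu)}\lesssim I+\sqrt{MS}\,M^{1/4}\tau .\qedhere
\]
\end{proof}

\subsection{Remarks on the Assumptions}

\emph{Antipodal points.} For $\mu=\delta_x+\frac12\delta_{-x}$ we have $\mu_\ell=(1+\frac12(-1)^\ell)P_{\ell,x}$. Thus $\mu$ and $\delta_x$ produce the same data with different positive kernels, for every $N$. No method can distinguish them, which is why \eqref{sep} involves the antipodes.

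\medskip\noindent\emph{Exceptional amplitudes.} Separation and a bound on $\kappa$ alone do not guarantee that \eqref{BRP} succeeds. Fix $\ell\in\Lambda$ and any set $\X$ with $M\ge2(2\ell+1)$ points. A vertex of the polytope $\{c\in[-1,1]^M\colon\mu_\ell=0\}$ has at least $M/2$ coordinates of modulus one. Near this vertex $\kappa<2$. Take $g\equiv1$. The measure $2^{-w_\ell}(\mu+(2\ell+1)\mu_\ell\,\sigma)$ is feasible, with $h_\ell=2^{1-w_\ell}$ and $h_k=2^{-w_\ell}$ for $k\ne\ell$. Its norm is less than $\|c\|_1$ when $\mu_\ell$ is small. Recovery therefore fails on a non-empty open set of amplitudes with $\kappa<2$.

\medskip\noindent\emph{Open cases.} Coefficients $g_\ell\ne0$ of known signs reduce to the positive case, but unknown signs are not covered. We do not know whether the factor $\kappa^2$ in Theorem~\ref{thm:signs} is needed. The constants have not been made explicit.

\appendix

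\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}

\begin{proof}
The points of $\X\cup(-\X)$ have mutual distances at least $\delta$. By comparison of areas, a cap of radius $\rho\ge\delta/4$ contains $O(\rho^2/\delta^2)$ of them. Among those at distance at least $\delta/4$ from $x$, the $k$-th nearest is therefore at distance $\gtrsim\delta\sqrt k$. At most one point is closer than $\delta/4$. Now \eqref{sum1} follows from $\sum_kk^{-3/2}<\infty$, and \eqref{sum2} from $\sum_{k\le2M}k^{-1/2}\lesssim\sqrt M$.

For \eqref{circle}, consider the circle through $x$ centred at $x_j$. If $\theta(x,x_j)\le\delta/2$, every point of this circle is at distance at least $\delta/2$ from all $x_i$, $i\ne j$, and \eqref{sum1} applies.

Otherwise the circle has length at least $2\pi\sin(\delta/2)\ge2\delta$. Divide it into equal arcs with length between $\delta/8$ and $\delta/4$. Each arc is at most an eighth of the circle, so on it the geodesic distance is comparable with arc length. At most one point $x_i$ lies within $\delta/4$ of a given arc, and the other points contribute $O(\Delta^{-3})$ by \eqref{sum1}. If $y_0$ is a point of the arc nearest to $x_i$, then $d(y,x_i)\ge d(y,y_0)/2$ on the arc. The integral of $\omega_i$ over the arc is thus $\lesssim\int_\R(1+N|s|)^{-3}\dx s=1/N$, and its mean is $O(\Delta^{-1})$. Averaging over the arcs gives \eqref{circle}.
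\end{proof}

\section{Probabilistic Inequalities}\label{app:prob}

Let $u$ and $u'$ be independent vectors of independent uniform signs. Let $v_j$ and $v_{ij}$ be elements of a finite-dimensional normed space, and let $s>0$. The constants below are absolute.
\begin{itemize}
\item[(P1)] For a matrix $A$ with zero diagonal, $\Prob(|u^{\mathrm T}Au|>s)\le C\exp(-s/(C\|A\|_{\Sch_2}))$. This follows from the Hanson--Wright inequality \cite{RV}.
\item[(P2)] Let $F=\|\sum_ju_jv_j\|$ and $L=\max_{|z|\le1}\|\sum_jz_jv_j\|$. Then $\Prob(F>2\E F+s)\le2\exp(-s^2/(8L^2))$, see \cite[Theorem 4.7]{LT}.
\item[(P3)] $\Prob(\|\sum_{i\ne j}u_iu_jv_{ij}\|\ge s)\le C\,\Prob(C\|\sum_{i\ne j}u_iu_j'v_{ij}\|\ge s)$, see \cite{PM}. Integration gives the same comparison for second moments.
\item[(P4)] For matrices $Y_j$, $\E\|\sum_ju_jY_j\|_{\Sch_4}^2\le C\sum_j\|Y_j\|_{\Sch_4}^2$, see \cite{TJ}.
\item[(P5)] For real martingale differences $d_j$, $\big(\E(\sum_jd_j)^4\big)^{1/2}\le C\sum_j(\E d_j^4)^{1/2}$. This follows from the inequalities of Burkholder \cite{Bu} and Minkowski.
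\end{itemize}

\end{document}
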